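# Set-Valued Ky Fan Inequalities without Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give one short proof of the four Ky Fan type inequalities of Georgiev and Tanaka for cone-semicontinuous multifunctions and a variable ordering cone. The proof uses the KKM lemma on a simplex and the tube lemma, and it involves no scalarizing function. The first, second and fourth theorems are obtained at full strength, with some hypotheses removed. The third is false as printed. We prove it for multifunctions with closed values, when the cones have nonempty interior (the standing assumption of those authors) or the cone is constant. Examples show that neither condition can be omitted.

**Key words:** Fan's inequality, multifunctions, variable ordering cone, cone semicontinuity, KKM lemma.

## 1. Introduction.

The subject of this note is the set-valued form of Fan's inequality [5]. In the scalar case, $K$ is a nonempty compact convex set, and $f:K\times K\to\mathbf R$ is lower semicontinuous in its first variable, quasiconcave in its second, and nonpositive on the diagonal. The conclusion is that some $x\in K$ satisfies

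$$f(x,y)\le 0\qquad\text{for all } y\in K.$$

Georgiev and Tanaka [8] (see also [7]) replace $f$ by a multifunction $F$ with values in a topological vector space $Y$, and $[0,\infty)$ by a cone $C(x)$. The inequality then has four readings. Each of them says that $F(x,y)$ is not contained in, or does not meet, a certain open set $\Omega(x)$.

| Theorem | Required for all $y$ | $\Omega(x)$ | Excluded relation |
|---|---|---|---|
| 4.1 | $F(x,y)\not\subset \operatorname{int}C(x)$ | $\operatorname{int}C(x)$ | $F(x,y)\subset\Omega(x)$ |
| 4.2 | $F(x,y)\cap\operatorname{int}C(x)=\emptyset$ | $\operatorname{int}C(x)$ | $F(x,y)$ meets $\Omega(x)$ |
| 4.3 | $F(x,y)\cap(-C(x))\ne\emptyset$ | $Y\setminus(-C(x))$ | $F(x,y)\subset\Omega(x)$ |
| 4.4 | $F(x,y)\subset -C(x)$ | $Y\setminus(-C(x))$ | $F(x,y)$ meets $\Omega(x)$ |

Ansari and Yao [2] had treated the first problem by a fixed point theorem of Fan–Browder type. As noted in [8], their result covers only continuous functions in the scalar case. Related fixed point and KKM arguments appear in [1, 11] and, for abstract relations, in [12].

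The proofs known to us under the cone semicontinuity hypotheses of [8] proceed by scalarization [7, 8, 13]; see also [14]. In [8], Fan's inequality is used to prove a theorem of Simons [15], which yields a second two-function theorem. Eight lemmas then transfer semicontinuity and convexity to scalar marginal functions. Two of these lemmas call on a further theorem about marginal functions.

We return to the direct approach of [2] and show that it works under these weaker hypotheses. Scalarization is unnecessary because one only needs the excluded relation to be open in $x$. Cone semicontinuity and boundedness reduce this to a statement about one compact subset of $\Omega(x_0)$, and such a set stays inside $\Omega(x)$ for nearby $x$. The only existence theorem we quote is the KKM lemma on a simplex. An input of that strength is unavoidable, since Theorem 4.1 contains the scalar inequality.

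Our Theorems 4.1, 4.2 and 4.4 contain the theorems with the same numbers in [8]. Theorem 4.3 of [8] cannot be proved as printed, because it fails even for $Y=\mathbf R$ (Example 4.1). We add the hypothesis that $F$ has closed values, which [8] imposes in its first two theorems. In Theorem 4.3 we also keep the standing assumption $\operatorname{int}C(x)\neq\emptyset$ of [8, Section 3], unless $C$ is constant.

## 2. The KKM lemma and a two-map result.

All vector spaces are real, and topological vector spaces need not be Hausdorff. Let $\Delta=\{\lambda\in\mathbf R^m:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$.

**Theorem 2.1 (Knaster–Kuratowski–Mazurkiewicz [10]).** *Let $A_1,\dots,A_m$ be closed subsets of $\Delta$. If every $\lambda\in\Delta$ lies in some $A_j$ with $\lambda_j>0$, then $A_1\cap\dots\cap A_m\ne\emptyset$.*

The next statement is a known form of the Fan–Browder principle [3, 4, 6]. We include its proof, in which the passage to the set $Z$ follows [8, Theorem 4.1].

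**Theorem 2.2.** *Let $K$ be a convex subset of a topological vector space, $D\subset K$ a nonempty compact convex set, and $P,Q:K\to2^K$. Assume that*

(H1) *$\{x\in Z:y\in P(x)\}$ is open in $Z$, for every $y\in K$ and every compact $Z\subset K$;*

(H2) *$Q(x)$ is convex, $P(x)\subset Q(x)$ and $x\notin Q(x)$, for every $x\in K$;*

(H3) *$P(x)\cap D\ne\emptyset$ for every $x\in K\setminus D$.*

*Then $S=\{x\in K:P(x)=\emptyset\}$ is a nonempty compact subset of $D$.*

**Proof.** Put $S_y=\{x\in K:y\notin P(x)\}$. By (H3), $S=\bigcap_{y\in K}(S_y\cap D)$, and by (H1) each $S_y\cap D$ is closed in $D$. So it suffices to show that these sets have the finite intersection property. Fix a finite set $N\subset K$. The convex hull $Z$ of $D\cup N$ is compact, being a continuous image of the product of $D$ and a simplex.

Given $z_1,\dots,z_m\in Z$, define $p:\Delta\to Z$ by $p(\lambda)=\sum_j\lambda_jz_j$. The sets $A_j=p^{-1}(S_{z_j})$ are closed by (H1). Every $\lambda$ lies in some $A_j$ with $\lambda_j>0$, for otherwise $x=p(\lambda)$ would be a convex combination of points of $P(x)$, contrary to (H2). By Theorem 2.1, the sets $S_{z_j}\cap Z$ have a common point.

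Compactness of $Z$ now gives $x\in Z$ with $P(x)\cap Z=\emptyset$. Since $D\cup N\subset Z$, we have $x\in D$ by (H3), and $x\in S_y$ for all $y\in N$. ∎

## 3. Definitions and auxiliary results.

In this section $Z$ is a topological space, $Y$ is a topological vector space, and $\Phi:Z\to2^Y$. A *cone* is always nonempty, closed and convex. A set is *precompact* if its closure is compact. When $Y$ is a Banach space, $B$ denotes its open unit ball, and a cone $C$ has a *compact base* if $C\cap(2\overline B\setminus B)$ is compact. The map $\Phi$ is *locally bounded* if every point has a neighborhood with bounded image.

For a cone $C$, both $\Omega=\operatorname{int}C$ and $\Omega=Y\setminus(-C)$ satisfy

$$\Omega+C\subset\Omega. \tag{3.1}$$

If $e\in\operatorname{int}C$, then

$$\operatorname{int}C=\bigcup_{n\ge1}\Big(\frac en+\operatorname{int}C\Big)=\bigcup_{n\ge1}\Big(\frac en+C\Big), \tag{3.2}$$

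and both unions are increasing. This follows from (3.1) and the fact that $v-e/n\in\operatorname{int}C$ for $v\in\operatorname{int}C$ and large $n$.

We deal first with openness.

**Definition 3.1.** Let $C$ be a cone. At a point $x_0$, the multifunction $\Phi$ is

(a) *$C$-upper semicontinuous* if, whenever $k\in C\cup(-C)$ and $\Phi(x_0)\subset k+\operatorname{int}C$, we have $\Phi(x)\subset k+\operatorname{int}C$ for all $x$ near $x_0$;

(b) *$C$-lower semicontinuous* if, whenever an open set $V$ meets $\Phi(x_0)$, the set $V+C$ meets $\Phi(x)$ for all $x$ near $x_0$;

(c) *$(-C)^c$-upper semicontinuous* (for a Banach space $Y$) if, whenever $k\in C$, $\varepsilon>0$ and $k+\varepsilon B-C$ misses $\Phi(x_0)$, that set misses $\Phi(x)$ for all $x$ near $x_0$.

**Remark 3.1.** Notions (a) and (c) are those of [8, Definition 3.1]. Both versions of lower semicontinuity in [8, Definition 3.2] imply (b). For a variable cone, semicontinuity at $x_0$ refers to the fixed cone $C(x_0)$, as in the proofs of [8, Lemmas 3.1–3.4].

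The following is the tube lemma of general topology [9, Chapter 5]. A special case is [8, Proposition 3.1], which is combined there with precompactness to estimate scalarizing functions. We apply the same device to the sets themselves.

**Lemma 3.1.** *Let $\Omega:Z\to2^Y$ have an open graph, and let $A\subset\Omega(x_0)$ be compact. Then there is a neighborhood $V$ of $0$ such that $A+V\subset\Omega(x)$ for all $x$ near $x_0$.*

**Proof.** The set $\{(x,v,a):a+v\in\Omega(x)\}$ is open and contains $\{x_0\}\times\{0\}\times A$. Cover this compact set by finitely many open boxes $U_i\times V_i\times O_i$ that meet it and lie in the open set. Take $V=\bigcap_iV_i$ and $x\in\bigcap_iU_i$. ∎

**Lemma 3.2.** *Let $C(x)$, $x\in Z$, be cones with nonempty interior such that $\Omega(x)=\operatorname{int}C(x)$ has an open graph. Suppose that $C$ is constant or $\Phi(Z)$ is precompact.*

(a) *If $\Phi$ has closed values and is $C(x)$-upper semicontinuous at each $x$, then $\{x:\Phi(x)\subset\Omega(x)\}$ is open.*

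(b) *If $\Phi$ is $C(x)$-lower semicontinuous at each $x$, then $\{x:\Phi(x)\cap\Omega(x)\ne\emptyset\}$ is open.*

**Proof.** Let $x_0$ belong to the set in question, and put $C_0=C(x_0)$. If $C$ is constant, apply Definition 3.1 with $k=0$ in case (a), and with $V=\operatorname{int}C_0$ in case (b).

Otherwise $L=\overline{\Phi(Z)}$ is compact. By (3.2) there is $k\in\operatorname{int}C_0$ such that $k+\operatorname{int}C_0$ contains the compact set $\Phi(x_0)$ in case (a), and meets $\Phi(x_0)$ in case (b). By semicontinuity, for $x$ near $x_0$ the compact set

$$A=L\cap(k+C_0)\subset\Omega(x_0)$$

contains $\Phi(x)$ in case (a), and meets $\Phi(x)$ in case (b). By Lemma 3.1, $A\subset\Omega(x)$ for $x$ near $x_0$. ∎

**Lemma 3.3.** *Let $Y$ be a Banach space and let $\Phi$ be locally bounded. Let $C(x)$, $x\in Z$, be cones with compact bases such that $C$ has a closed graph. Put $\Omega(x)=Y\setminus(-C(x))$.*

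(a) *Suppose that $C$ is constant or every $C(x)$ has nonempty interior. If $\Phi$ has closed values and is $(-C(x))^c$-upper semicontinuous at each $x$, then $\{x:\Phi(x)\subset\Omega(x)\}$ is open.*

(b) *If $\Phi$ is $C(x)$-lower semicontinuous at each $x$, then $\{x:\Phi(x)\cap\Omega(x)\neq\emptyset\}$ is open.*

**Proof.** The graph of $\Omega$ is open. Let $x_0$ belong to the set in question, put $C_0=C(x_0)$, and choose $r>0$ with $\Phi(x)\subset rB$ for $x$ near $x_0$. Since $C_0$ has a compact base, the set $T=C_0\cap(2r+1)\overline B$ is compact.

(a) The closed set $\Phi(x_0)$ is at positive distance from the compact set $-T$, and at distance at least $1$ from the rest of $-C_0$. Hence it misses $\varepsilon B-C_0$ for some $\varepsilon>0$. By semicontinuity, for $x$ near $x_0$,

$$\Phi(x)\subset A:=r\overline B\setminus(\varepsilon B-C_0)\subset\Omega(x_0).$$

If $C$ is constant, we are done. Otherwise $T$ contains a ball, so closed balls of $Y$ are compact. Then $A$ is compact, and Lemma 3.1 applies.

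(b) Take $v\in\Phi(x_0)\cap\Omega(x_0)$. By (3.1), the compact set $v+T$ lies in $\Omega(x_0)$. Lemma 3.1 gives $\varepsilon\in(0,1)$ with $v+T+\varepsilon B\subset\Omega(x)$ for $x$ near $x_0$. By semicontinuity, for $x$ near $x_0$ the set $\Phi(x)$ contains a point $w\in v+c+\varepsilon B$ with $c\in C_0$. As $\|c\|\le\|w\|+\|v\|+\varepsilon<2r+1$, we have $c\in T$. Thus $w\in\Omega(x)$. ∎

We turn to convexity. The following are the notions of [8, Definitions 3.3 and 3.4], written out in their concave form.

**Definition 3.2.** Let $K$ be convex and let $C$ be a cone. A multifunction $\Gamma:K\to2^Y$ is

(a) *type-(v) $C$-properly quasiconcave* if, for every point $y$ of a segment $[y_1,y_2]\subset K$, we have $\Gamma(y)\subset\Gamma(y_i)+C$ for some $i\in\{1,2\}$;

(b) *type-(iii) $C$-properly quasiconcave* if, for every such $y$, we have $\Gamma(y_i)\subset\Gamma(y)-C$ for some $i\in\{1,2\}$;

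(c) *$C$-quasiconcave* if $\{y:\Gamma(y)\cap(a+C)\ne\emptyset\}$ is convex for every $a\in Y$.

**Lemma 3.4.** *Let $\Omega\subset Y$ satisfy (3.1). In the three cases of Definition 3.2, respectively, the following set is convex:*

(a) $\{y:\Gamma(y)\subset\Omega\}$;

(b) $\{y:\Gamma(y)\cap\Omega\ne\emptyset\}$;

(c) $\{y:\Gamma(y)\cap\operatorname{int}C\ne\emptyset\}$.

**Proof.** Let $y_1,y_2$ lie in the set and let $y\in[y_1,y_2]$. In case (a), $\Gamma(y)\subset\Gamma(y_i)+C\subset\Omega$ for some $i$. In case (b), $\Gamma(y)-C$ meets $\Omega$, so $\Gamma(y)$ meets $\Omega+C\subset\Omega$. In case (c), (3.2) expresses the set as an increasing union of convex sets. ∎

## 4. The four set-valued inequalities.

Throughout this section, $K$ is a convex subset of a topological vector space, and $D\subset K$ is nonempty, compact and convex. Further, $Y$ is a topological vector space, $C(x)\subset Y$ is a cone for each $x\in K$, and $F,G:K\times K\to2^Y$.

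In each proof we choose $\Omega$ and apply Theorem 2.2 to one of the pairs

$$P(x)=\{y:F(x,y)\subset\Omega(x)\},\qquad Q(x)=\{y:G(x,y)\subset\Omega(x)\}, \tag{4.1}$$

$$P(x)=\{y:F(x,y)\cap\Omega(x)\ne\emptyset\},\qquad Q(x)=\{y:G(x,y)\cap\Omega(x)\ne\emptyset\}. \tag{4.2}$$

In all four theorems, hypothesis (iv) is (H3). The first two clauses of (iii) say that $x\notin Q(x)$ and $P(x)\subset Q(x)$, and the solution set is $\{x:P(x)=\emptyset\}$. So only (H1) and the convexity of $Q(x)$ remain to be checked. For (H1) we take $\Phi=F(\cdot,y)|_Z$, and for convexity we take $\Gamma=G(x,\cdot)$.

**Theorem 4.1.** *Assume that*

(i) *each $C(x)$ has nonempty interior, and $x\mapsto Y\setminus\operatorname{int}C(x)$ has a closed graph in $K\times Y$;*

(ii) *each $F(\cdot,y)$ has closed values and is $C(x)$-upper semicontinuous at every $x$; unless $C$ is constant, it maps compact sets into precompact sets;*

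(iii) *for all $x,y\in K$: $G(x,x)\not\subset\operatorname{int}C(x)$; $F(x,y)\subset\operatorname{int}C(x)$ implies $G(x,y)\subset\operatorname{int}C(x)$; and $G(x,\cdot)$ is type-(v) $C(x)$-properly quasiconcave;*

(iv) *for each $x\in K\setminus D$, some $y\in D$ satisfies $F(x,y)\subset\operatorname{int}C(x)$.*

*Then $\{x\in K:F(x,y)\not\subset\operatorname{int}C(x)\text{ for all }y\in K\}$ is a nonempty compact subset of $D$.*

**Proof.** Use (4.1) with $\Omega(x)=\operatorname{int}C(x)$. Lemma 3.2(a) gives (H1), and Lemma 3.4(a) shows that $Q(x)$ is convex. ∎

**Theorem 4.2.** *Assume that*

(i) *$C$ is as in Theorem 4.1(i);*

(ii) *each $F(\cdot,y)$ is $C(x)$-lower semicontinuous at every $x$; unless $C$ is constant, it maps compact sets into precompact sets;*

(iii) *for all $x,y\in K$: $G(x,x)\cap\operatorname{int}C(x)=\emptyset$; if $F(x,y)$ meets $\operatorname{int}C(x)$, so does $G(x,y)$; and $G(x,\cdot)$ is $C(x)$-quasiconcave;*

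(iv) *for each $x\in K\setminus D$, some $y\in D$ satisfies $F(x,y)\cap\operatorname{int}C(x)\ne\emptyset$.*

*Then $\{x\in K:F(x,y)\cap\operatorname{int}C(x)=\emptyset\text{ for all }y\in K\}$ is a nonempty compact subset of $D$.*

**Proof.** Use (4.2) with $\Omega(x)=\operatorname{int}C(x)$. Lemma 3.2(b) gives (H1), and Lemma 3.4(c) shows that $Q(x)$ is convex. ∎

**Theorem 4.3.** *Let $Y$ be a Banach space. Assume that*

(i) *$C$ has a closed graph and each $C(x)$ has a compact base; unless $C$ is constant, each $C(x)$ has nonempty interior;*

(ii) *each $F(\cdot,y)$ has closed values, is locally bounded, and is $(-C(x))^c$-upper semicontinuous at every $x$;*

(iii) *for all $x,y\in K$: $G(x,x)\cap(-C(x))\ne\emptyset$; if $F(x,y)$ misses $-C(x)$, so does $G(x,y)$; and $G(x,\cdot)$ is type-(v) $C(x)$-properly quasiconcave;*

(iv) *for each $x\in K\setminus D$, some $y\in D$ satisfies $F(x,y)\cap(-C(x))=\emptyset$.*

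*Then $\{x\in K:F(x,y)\cap(-C(x))\ne\emptyset\text{ for all }y\in K\}$ is a nonempty compact subset of $D$.*

**Proof.** Use (4.1) with $\Omega(x)=Y\setminus(-C(x))$. Lemma 3.3(a) gives (H1), and Lemma 3.4(a) shows that $Q(x)$ is convex. ∎

**Theorem 4.4.** *Let $Y$ be a Banach space. Assume that*

(i) *$C$ has a closed graph and each $C(x)$ has a compact base;*

(ii) *each $F(\cdot,y)$ is locally bounded and is $C(x)$-lower semicontinuous at every $x$;*

(iii) *for all $x,y\in K$: $G(x,x)\subset-C(x)$; $F(x,y)\not\subset-C(x)$ implies $G(x,y)\not\subset-C(x)$; and $G(x,\cdot)$ is type-(iii) $C(x)$-properly quasiconcave;*

(iv) *for each $x\in K\setminus D$, some $y\in D$ satisfies $F(x,y)\not\subset-C(x)$.*

*Then $\{x\in K:F(x,y)\subset-C(x)\text{ for all }y\in K\}$ is a nonempty compact subset of $D$.*

**Proof.** Use (4.2) with $\Omega(x)=Y\setminus(-C(x))$. Lemma 3.3(b) gives (H1), and Lemma 3.4(b) shows that $Q(x)$ is convex. ∎

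The proofs are now complete. Two examples account for the form of Theorem 4.3. In both, $K=D=[0,1]$, so (iv) is vacuous, and $\tau:K\to K$ is any map without fixed points, say $\tau(x)=1$ for $x<1$ and $\tau(1)=0$.

**Example 4.1 (closed values cannot be omitted).** Let $Y=\mathbf R$, $C(x)=[0,\infty)$, and

$$F(x,y)=G(x,y)=\begin{cases}(0,1),& y=\tau(x),\\ \{0\},& y\ne\tau(x).\end{cases}$$

For $k\ge0$ and $\varepsilon>0$, the set $k+\varepsilon B-C=(-\infty,k+\varepsilon)$ meets every value of $F$. So the bounded map $F(\cdot,y)$ is $(-C)^c$-upper semicontinuous. We have $G(x,x)=\{0\}$. If $y_1\ne y_2$, then $G(x,y_i)+C=[0,\infty)$ for some $i$, and this set contains every value of $G$. Hence $G(x,\cdot)$ is type-(v) $C$-properly quasiconcave.

All hypotheses of [8, Theorem 4.3] therefore hold. Yet there is no solution, since $F(x,\tau(x))$ misses $-C$ for every $x$. The proof in [8] fails at the asserted equivalence between $a(x,y)\le0$ and $F(y,x)\cap(-C(y))\ne\emptyset$, because the infimum defining $a$ need not be attained.

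**Example 4.2 (for a variable cone, interior points cannot be omitted).** Let $Y$ be a Hilbert space with orthonormal basis $(e_x)_{x\in[0,1]}$. Put $C(x)=[0,\infty)e_x$ and

$$F(x,y)=G(x,y)=\begin{cases}\{e_x\},& y=\tau(x),\\ \{-e_x\},& y\ne\tau(x).\end{cases}$$

The cones have compact bases. The graph of $C$ is closed, because a sequence $t_ne_{x_n}$ with $t_n\ge0$ can have a nonzero limit only if $x_n$ is eventually constant. The values of $F$ are closed and uniformly bounded, and (iii) is checked as in Example 4.1.

Suppose that $k\in C(x_0)$ and $k+\varepsilon B-C(x_0)$ misses $F(x_0,y)$. This set contains $\varepsilon B$, so $\varepsilon\le1$. It then also misses $\pm e_x$ for $x\neq x_0$, since these points are at distance $1$ from $\mathbf Re_{x_0}$. Thus (ii) holds. Again $F(x,\tau(x))$ misses $-C(x)$ for every $x$, so there is no solution.

## 5. Conclusions.

The four inequalities follow from the KKM lemma once one relation is shown to be open and another to be convex. In comparison with [8]:

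(i) no scalarizing function, two-function minimax theorem or theorem on marginal functions is used;

(ii) Theorem 4.1 needs no compactness of the values of $G$, Theorem 4.2 needs no closedness of the values of $F$, and Theorem 4.4 needs no interior points of the cones;

(iii) Theorem 4.3 holds for closed-valued $F$ when the cone is constant or the cones have nonempty interior, and it fails if either of these two requirements is deleted.

The scalar inequality of Section 1 is the case $Y=\mathbf R$, $C(x)=[0,\infty)$, $D=K$, $F=G=\{f\}$ of Theorem 4.1.
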